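# A SHORT PROOF OF CONVERGENCE OF A RELAXATION METHOD FOR NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

A short proof is given of the convergence theorem of Evtushenko and Zhadan for their continuous relaxation method [1, Theorem 1]. We assume that the data are continuously differentiable, the feasible set is compact, the gradients of the active constraints are linearly independent at every feasible point, and the stationary points of the method are isolated. Then, for any continuous barrier function, every interior point is the origin of a feasible trajectory converging to a Kuhn–Tucker point. When trajectories are unique, as is assumed in [1], this gives their theorem. The trajectory is constructed as a monotone function of the integrated multipliers, so that its existence, its feasibility and the signs of the limiting multipliers all come from one formula. The only result quoted is Peano's existence theorem. The substitution is taken from the theory of mirror descent [2–4]. Convergence proofs for related systems can be found in [5–7].

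## 1 THE METHOD AND ITS MULTIPLIERS

The problem to be solved is

$$\min_{x\in X}F(x),\qquad X=\{x\in\mathbb E^n:\ g(x)=0,\ \ h(x)\le 0,\ \ x\ge 0\},\tag{1.1}$$

where $F:\mathbb E^n\to\mathbb E^1$, $g:\mathbb E^n\to\mathbb E^e$ and $h:\mathbb E^n\to\mathbb E^c$ are continuously differentiable maps of Euclidean spaces. The set of interior points is $X_0=\{x\in X: h(x)<0,\ x>0\}$. Put $R=(g,h)$ and $m=e+c$, and let $R_x$ be the $n\times m$ matrix whose columns are the gradients $R^j_x$. Superscripts label components, and $D(z)$ is the diagonal matrix with diagonal $z$.

A *barrier function* is any continuous function $\xi$ on $[0,\infty)$ with $\xi(0)=0$ and $\xi(s)>0$ for $s>0$. It acts on vectors componentwise. The method of [1] is the Cauchy problem

$$\dot x=-D(\xi(x))\,[F_x+R_xv],\qquad x(0)=x_0,\tag{1.2}$$

in which $v\in\mathbb E^m$ is determined from

$$\big[R_x^\top D(\xi(x))R_x+D(\xi(-R))\big]v+R_x^\top D(\xi(x))F_x=0.\tag{1.3}$$

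A point of $X$ is *stationary* if the right-hand side of (1.2) vanishes there. A point $x_*\in X$ is a *Kuhn–Tucker point* if, for some $v_*\in\mathbb E^m$ and $w_*=F_x(x_*)+R_x(x_*)v_*$,

$$D(x_*)w_*=0,\qquad D(R(x_*))v_*=0,\qquad w_*\ge0,\qquad v_*^j\ge0\ \ (e<j\le m).\tag{1.4}$$

**Definition 1.** *The constraint qualification (CQ) holds at $x\in X$ if the gradients $R^j_x(x)$ with $R^j(x)=0$, together with the $i$-th coordinate vectors for which $x^i=0$, are linearly independent.*

We treat the slacks $r=-R(x)$ as independent variables. Write $z=(x,r)\in\mathbb E^{n+m}$ and

$$Z=\{(x,-R(x)):x\in X\}=\{z\ge0:\ R(x)+r=0,\ \ r^1=\dots=r^e=0\}.$$

Put

$$A=[\,R_x^\top\ \ I_m\,],\qquad \Lambda=D(\xi(z)),\qquad G=A\Lambda A^\top,\qquad F_z=(F_x,0).$$

Thus $A$ is the Jacobian of $R(x)+r$, and on $Z$ the matrix $G$ is the one in square brackets in (1.3). Wherever $G(z)$ is non-singular, define the continuous functions

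$$v(z)=-G^{-1}A\Lambda F_z,\qquad u(z)=F_z+A^\top v=(F_x+R_xv,\ v).$$

They satisfy

$$A\Lambda u=0.\tag{1.5}$$

On $Z$, equation (1.5) is (1.3), and the first $n$ components of $-\Lambda u$ form the right-hand side of (1.2).

**Lemma 1.** *For $z=(x,r)\in Z$, the matrix $G(z)$ is non-singular if and only if the CQ holds at $x$.*

**Proof.** Since $p^\top Gp=\|\Lambda^{1/2}A^\top p\|^2$, we have $Gp=0$ exactly when $A^\top p=(R_xp,\,p)$ vanishes in every position in which $z$ is positive. This says that $p^j=0$ whenever $R^j(x)<0$, and that $\sum_jp^jR^j_x$ is a combination of the coordinate vectors for which $x^i=0$. A non-zero $p$ of this kind exists exactly when the CQ fails. $\square$

## 2 CONSTRUCTION AND CONVERGENCE OF THE TRAJECTORY

We use Peano's theorem in the following form [8, Chapter II]. *If $f$ is a continuous vector field on an open set $U\subset\mathbb E^N$ and $y_0\in U$, then the problem $\dot y=f(y)$, $y(0)=y_0$, has a solution on an interval $[0,T)$ such that either $T=\infty$ or the solution lies in no compact subset of $U$.*

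**Lemma 2.** *Let $X$ be compact and let the CQ hold at each of its points. For every $z_0\in Z$ the problem $\dot z=-\Lambda u$, $z(0)=z_0$, has a solution $z:[0,\infty)\to Z$ of the form*

$$z^k(t)=\varphi^k\Big(-\int_0^tu^k(z(\tau))\,d\tau\Big),\qquad k=1,\dots,n+m,\tag{2.1}$$

*where the functions $\varphi^k$ are non-decreasing and $\varphi^k(0)=z_0^k$.*

**Proof.** Let $K>0$ bound the components of all points of $Z$. Set $\xi(s)=0$ for $s<0$ and redefine $\xi(s)=\xi(K)$ for $s>K$. This changes nothing on $Z$ and makes $\xi$ continuous and bounded on the whole line. By Peano's theorem, applied in both directions, each scalar problem

$$(\varphi^k)'=\xi(\varphi^k),\qquad\varphi^k(0)=z_0^k,$$

has a solution on the whole line. If $z_0^k=0$, we choose $\varphi^k\equiv0$. Each $\varphi^k$ is non-decreasing. It is also non-negative, because $[\min(\varphi^k,0)]^2$ has zero derivative and vanishes at $0$.

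Put $\varphi(y)=(\varphi^1(y^1),\dots,\varphi^{n+m}(y^{n+m}))$. By Lemma 1, the open set $U=\{y:\det G(\varphi(y))\ne0\}$ contains the closed set $\varphi^{-1}(Z)$, which contains $0$. Let $y(t)$, $0\le t<T$, be a solution in $U$ of

$$\dot y=-u(\varphi(y)),\qquad y(0)=0,\tag{2.2}$$

as given by Peano's theorem. Then $z(t)=\varphi(y(t))$ satisfies (2.1), and $\dot z=-\Lambda u$ by the chain rule.

By (1.5) we have $A\dot z=0$, so $R(x)+r$ keeps its initial value $0$. By the choice of $\varphi$ we have $z\ge0$ and $r^1=\dots=r^e=0$. Hence $z(t)\in Z$, and therefore $\|y(t)\|\le t\max_Z\|u\|$. If $T$ were finite, $y(t)$ would stay in a compact subset of $\varphi^{-1}(Z)\subset U$. Thus $T=\infty$. $\square$

**Theorem 1.** *Let $X$ be compact, let the CQ hold at each of its points, and let the stationary points in $X$ be isolated. Then for every $x_0\in X_0$ problem (1.2) has a solution $x:[0,\infty)\to X$ which converges to a stationary point $x_*$ satisfying the Kuhn–Tucker conditions (1.4). In particular, if the solution of (1.2) is unique, it has these properties. If $F$ and $h$ are convex and $g$ is affine, then $x_*$ solves (1.1).*

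**Proof.** Take $z(t)=(x(t),r(t))$ from Lemma 2, with $z_0=(x_0,-R(x_0))$. Then $x(t)$ lies in $X$ and solves (1.2). Put $W=u^\top\Lambda u\ge0$. Since $A\dot z=0$,

$$\dot F=(u-A^\top v)^\top\dot z=-W,\qquad\text{so that}\qquad\int_0^\infty W(z(t))\,dt\le F(x_0)-\min_XF.\tag{2.3}$$

By (2.3) and compactness, there are times $t_i\to\infty$ for which $z(t_i)$ tends to a point $z_*=(x_*,r_*)\in Z$ with $W(z_*)=0$.

At any zero of $W$ in $Z$ we have $\Lambda u=0$, so the corresponding $x$ is stationary. Hence $x_*$ is stationary and $z_*$ is an isolated zero of $W$ in $Z$. For every small $\varepsilon>0$, therefore, $W$ has a positive lower bound on the compact shell $\{z\in Z:\varepsilon\le\|z-z_*\|\le2\varepsilon\}$. By (2.3), the total time spent in this shell is finite. The speed $\|\dot z\|$ is bounded by some $C>0$, so each crossing of the shell takes time at least $\varepsilon/C$, and there are only finitely many crossings. Since $z(t_i)\to z_*$, it follows that $\|z(t)-z_*\|\le2\varepsilon$ for all large $t$. Thus $z(t)\to z_*$.

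Write $u_*=u(z_*)=(w_*,v_*)$. From $W(z_*)=0$ we get $z_*^ku_*^k=0$ for all $k$, which gives the two equalities in (1.4). Now let $z^k$ be one of the $x^i$, or one of the $r^j$ with $j>e$. Then $z_0^k>0$, because $x_0\in X_0$. If $u_*^k<0$, the argument of $\varphi^k$ in (2.1) is positive for large $t$, so $z_*^k\ge\varphi^k(0)=z_0^k>0$. This contradicts $z_*^ku_*^k=0$, and (1.4) is proved.

In the convex case the function $L=F+v_*^\top R$ is convex, with gradient $w_*$ at $x_*$. For $x\in X$, conditions (1.4) give

$$F(x)\ge L(x)\ge L(x_*)+w_*^\top(x-x_*)=F(x_*)+w_*^\top x\ge F(x_*).\qquad\square$$

## 3 COMPARISON WITH EARLIER PROOFS

Theorem 1 contains Theorem 1 of [1]. There the solution of (1.2) is assumed to be unique for every initial point in $X$. Here uniqueness serves only to identify the constructed solution, so it is needed only for the given $x_0$, for $t\ge0$, and among solutions lying in $X$. The rate estimates and the discrete method of [1] are not considered.

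The CQ is stated explicitly in [1] only for boundary points. At an interior point it means that the gradients of $g$ are independent. By Lemma 1 this is equivalent to the existence of the inverse matrix by which the system is defined on $X$ in [1, formula (1.5)], so it is not an additional assumption. Nor could it be omitted: for $n=1$, $F=x$, $g=(x-1)^2$ there are no boundary points and no Kuhn–Tucker points.

The proof in [1] starts with two rank lemmas, established by means of minors and block matrices. It then shows that $X$ is invariant, applies the invariance principle to the $\omega$-limit set, and obtains the signs from an exponential formula which requires the trajectory to remain interior. Later treatments of related systems also establish invariance as a separate step. Karafyllis [5], for twice differentiable data and a different, locally Lipschitz field, uses Nagumo's theorem and Barbalat's lemma. Ding and Toh [6], for a Legendre barrier with locally Lipschitz Hessian, first show that the trajectory remains interior and then pass to dual variables.

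The saving here comes from reversing this order. We solve the dual equation (2.2) first and use only the map $\varphi$, which need not be invertible. No invariance theorem, no proof that the boundary is avoided, and no theory of $\omega$-limit sets is then required. No Lipschitz condition is imposed on $\xi$, $F_x$ or $R_x$.

The ingredients themselves are known. Integrating in dual variables is the idea of mirror descent [2], and it appears as Legendre transform coordinates in [3]. The closest precedent for Lemma 2 is the work of Mertikopoulos and Sandholm [4], who map cumulative payoffs to the simplex by maps that may reach its boundary. Reading the signs of the multipliers from the growth of the dual variables generalizes the exponential formula of [1]; see also [6] and [7, Lemma 1]. Slack variables, in squared form, are used in [1, Section 2] and [9], and changes of variables which remove the inequalities are developed in [10]. Lemma 1 is the usual Gram matrix argument (compare [5, Lemma 2.2]), and counting crossings of a shell is classical. What is added here is the use of (2.2) to construct the trajectory for nonlinear constraints and an arbitrary continuous barrier function.

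Two examples show why the boundary has to be allowed for. Take $\xi(s)=\sqrt s$ and $h^i(x)=x^i-1$, with no equality constraints, so that $X=[0,1]^n$. System (1.2) becomes

$$\dot x^i=-a(x^i)F_{x^i},\qquad a(s)=\frac{\sqrt{s(1-s)}}{\sqrt s+\sqrt{1-s}},$$

and $1/a$ is integrable on $(0,1)$.

First let $n=1$ and $F=x(1-x)$. The stationary points are $0$, $1/2$ and $1$. The field is smooth in $(0,1)$ and directed towards the nearer endpoint, so all solutions are unique for $t\ge0$. Yet a solution starting in $(0,1/2)$ reaches $0$ in finite time. Thus uniqueness for $t\ge0$ does not keep the trajectory interior, and arguments which divide by $x^i(t)$ do not cover this case. Formula (2.1) does.

Next let $n=2$, $x=(\alpha,\beta)$ and $F=\alpha(2\beta-1)+\beta$. Then

$$\dot\alpha=-a(\alpha)(2\beta-1),\qquad\dot\beta=-a(\beta)(2\alpha+1),$$

and the stationary points are the four vertices. If $\beta(0)=3/4$ and $\alpha(0)>0$ is small enough, $\alpha$ reaches $0$ while $\beta>5/8$. Keeping $\alpha=0$ from then on gives a solution which converges to the origin, where $F_\alpha=-1$ and (1.4) fails. Hence, without uniqueness, the conclusion of Theorem 1 need not hold for every solution. Equation (2.2) selects one for which it does.
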